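\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\DeclareMathOperator{\cop}{cop}
\DeclareMathOperator{\rank}{rank}
\newcommand{\summary}[1]{\begin{center}\fbox{\begin{minipage}{.78\linewidth}#1\end{minipage}}\end{center}}

\begin{document}

\title{Amortized Input Redundancy for Parameterized Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parameterized quantum circuit has to encode an input about $\log_3 k$ times in order to represent all trigonometric polynomials of degree~$k$ in it. We show that this cost can be shared among many inputs. We consider $d$ real inputs and Pauli rotations whose angles are arbitrary affine functions of the inputs, and we count only these rotations.

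For total degree $k=d^\kappa$, with $0<\kappa<1$ fixed and $d\to\infty$, we determine the optimal number of rotations per input. It is $1$ for $\kappa\le1/2$, it is $j$ for $\kappa=1-2^{-j}$, and it is linear in $\kappa$ between these points. For $k=d$ it is $(1+o(1))\log_2\log_2 d$. The same numbers give the cost of preparing $k$ exact copies of a state that holds the inputs in its phases. In particular, $\sqrt d$ copies cost asymptotically as many rotations as one copy.

The lower bounds allow the weights and the observable to depend on the target. They persist for approximation in the mean square over $\RR^d$ if the relative error tends to zero (for $k=d$, if it is at most $1/\log_2 d$). They exceed what can be obtained by counting frequencies, and are proved with the geometry of numbers.

\par\noindent\textbf{Keywords:} Parameterized quantum circuits, input redundancy, tensorial encoding, subset sums; lower bounds.
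\end{abstract}

\maketitle

\section{Introduction}

A quantum circuit can work on classical data only after the data has been written into some of its gates. In a Parameterized Quantum Circuit (PQC), these \emph{encoding gates} are usually rotations whose angles are computed from the input. The expectation value of the circuit is then a trigonometric polynomial, whose possible frequencies are fixed by the encoding gates~\cite{GT,SSM}.

Expressive models therefore present their data repeatedly. In \emph{tensorial encoding}, for instance, the circuit starts by preparing several copies of a data state~\cite{SBSW}. The no-cloning principle makes it plausible that every further copy has to be paid for.

Gil Vidal and Theis~\cite{GT} made this quantitative for one real input. They called the number of encoding gates the \emph{input redundancy}. For angles that are affine in the input, they proved that a target with $k$ pairs of nonzero frequencies requires redundancy at least $\log_3(2k+1)$. For the frequencies $-k,\dots,k$ this is attained by ternary weights~\cite{STJ}; see also~\cite{KSFM}. They also noted that their results carry over to several inputs, provided that every gate sees only one of them. For $d$ inputs and degree~$k$, this gives the lower bound
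\begin{equation}\label{eq:separate}
  d\,\log_3(2k+1).
\end{equation}

\subsection{The question studied in this paper}
The proviso fails as soon as the circuit is preceded by a fully connected linear layer, so that each angle has the form $a\cdot x+b$ with $a\in\RR^d$. This is the multivariate form of the variational input encoding proposed in~\cite{GT}, and it is used, e.g., in~\cite{PS}. We ask how many encoding gates \emph{per input} are then needed.

\subsection{Example}
Let the inputs $x_{uv}$ be indexed by the $d=\binom m2$ edges of a complete graph. Encode each input once. In addition, encode the $m$ sums $y_u=\sum_{v\ne u}x_{uv}$. The frequencies of the circuit are the combinations of these $d+m$ angles with coefficients $0,\pm1$. Among them are
\[
  y_u+y_v-\sum_{w\ne u,v}(x_{uw}+x_{vw})=2x_{uv}
\]
and, after adding $x_{uv}$, also $3x_{uv}$. So every sum of univariate trigonometric polynomials of degree~$3$ is represented with $d+O(\sqrt d)$ gates. Separate encoding takes $2d$ gates.

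\subsection{Our results}
Logarithms are to base~$2$ unless a base is shown. Consider the spectrum of total degree~$k$,
\[
  T(d,k):=\{\omega\in\ZZ^d : \|\omega\|_1\le k\}.
\]
For a finite symmetric set $K\subset\ZZ^d$, let $r_\varepsilon(K)$ be the least number of encoding gates with which every real trigonometric polynomial with spectrum in~$K$ can be approximated to relative error~$\varepsilon$, in the mean square over~$\RR^d$. The case $\varepsilon=0$ is exact representation. Let $\cop(d,k)$ be the least number of encoding gates in a circuit that prepares, exactly and for all~$x$, $k$ copies of the state
\[
  \ket{\phi^x}:=\frac1{\sqrt{d+1}}\Bigl(\ket0+\sum_{i=1}^d e^{2\pi \mathrm i x_i}\ket i\Bigr).
\]
In both cases the angles are affine in~$x$, the generators have two eigenvalues, and all other operations are free. Section~\ref{sec:background} has the details. For $\kappa<1$ put
\begin{equation}\label{eq:rho}
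  \rho(\kappa):=\max\Bigl\{1,\ \max_{j=1,2,\dots}\bigl(j+1-2^j(1-\kappa)\bigr)\Bigr\}.
\end{equation}
This function equals $1$ for $\kappa\le\frac12$. It takes the values $2,3,4,\dots$ at $\kappa=\frac34,\frac78,\frac{15}{16},\dots$, and it is linear in between.

\begin{theorem}\label{thm:main}
Fix $0<\kappa<1$, let $k=\lfloor d^\kappa\rfloor$, and let $\varepsilon=\varepsilon(d)\ge0$ tend to zero as $d\to\infty$. Then $r_\varepsilon(T(d,k))$ and $\cop(d,k)$ are both equal to $(\rho(\kappa)+o(1))\,d$.
\end{theorem}

\begin{theorem}\label{thm:loglog}
If $0\le\varepsilon\le1/\log d$, then $r_\varepsilon(T(d,d))$ and $\cop(d,d)$ both lie between
\[
  d\,\bigl(\log\log d-O(\log\log\log d)\bigr)\qquad\text{and}\qquad d\,\bigl(\log\log d+O(1)\bigr).
\]
\end{theorem}

Our third result concerns sums of terms that involve few inputs each. Let $I(d,q,k)$ be the set of $\omega\in\ZZ^d$ with $\|\omega\|_\infty\le k$ and at most $q$ nonzero entries.

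\begin{theorem}\label{thm:sparse}
Fix $0\le\beta<1$ and $\kappa>0$, and let $\varepsilon=\varepsilon(d)\ge0$ tend to zero. Then
\[
  r_\varepsilon\bigl(I(d,\lfloor d^\beta\rfloor,\lfloor d^\kappa\rfloor)\bigr)
  =\Bigl(\max\Bigl\{1,\frac{2\kappa}{1-\beta}\Bigr\}+o(1)\Bigr)d .
\]
\end{theorem}

So up to degree $\sqrt d$, redundancy is asymptotically unnecessary: one gate per input suffices. For additive models ($\beta=0$), the base~$3$ of the logarithm in~\eqref{eq:separate} is replaced by~$\sqrt d$.

For $\kappa>1/2$ redundancy is necessary, but the number of frequencies does not reveal this. The method of~\cite{GT} gives the bound $\log_3|T(d,k)|$, which is $o(d)$ in Theorem~\ref{thm:main} and less than $2d$ in Theorem~\ref{thm:loglog}.

Work on encodings since~\cite{GT} includes approximation rates~\cite{Yu}, lower bounds for circuits with fixed weights~\cite{LP}, and the multiplicities of frequencies~\cite{PJJ}. We know of no earlier determination of the cost of these spectra under joint encoding.

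The closest results on making copies are the following. Hamming weight phasing~\cite{Gid} replaces $k$ equal rotations by about $\log k$, which gives $\cop(d,k)=O(d\log k)$. Kretschmer's mass production theorem~\cite{Kre} prepares $d^{o(1/\log\log d)}$ copies of a $d$-dimensional state with $O(d)$ gates. It counts all gates, whereas we count encoding gates and reach polynomially many copies. Superreplication~\cite{DSS} treats the gate as a black box and is approximate. Our copies can be exact because the angles are linear combinations of classical data, so there is no conflict with no-cloning.

That subset sums can save a logarithmic factor is known from coin weighing and from the study of additive bases~\cite{ER,Mou,LY}. The second-moment count used there~\cite{ER,LY} yields the term $j=1$ of~\eqref{eq:rho} and the bound $2\kappa/(1-\beta)$ in Theorem~\ref{thm:sparse}. The terms with $j\ge2$ require a different argument.

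\subsection{Paper organization}
Section~\ref{sec:background} reduces the problem to one about integer vectors. Section~\ref{sec:upper} has the constructions and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:outlook} discusses consequences and limitations. One lattice estimate is derived in the appendix.

\section{Background}\label{sec:background}

\subsection{PQCs with several inputs}
We use the circuits of~\cite{GT} with an input vector $x\in\RR^d$. A circuit acts on a finite-dimensional system in a fixed initial state. It contains $n$ encoding gates
\[
  e^{-2\pi\mathrm i(a_j\cdot x+b_j)H_j},\qquad j=1,\dots,n,
\]
where $a_j\in\RR^d$, $b_j\in\RR$, and $H_j$ has eigenvalues $\pm\frac12$. Before, between and after these gates it may apply any quantum channels that do not depend on~$x$. Finally an observable, of any norm, is measured. We write $A$ for the $n\times d$ matrix with rows~$a_j$.

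\subsection{Frequencies and subset sums}
Conjugation by the $j$th gate is a trigonometric polynomial of degree one in $a_j\cdot x+b_j$. Hence, as in~\cite{GT}, the expectation value has the form
\begin{equation}\label{eq:fourier}
  f(x)=\sum_{\omega\in K_A}\hat f(\omega)e^{2\pi\mathrm i\,\omega\cdot x},
  \qquad K_A:=\bigl\{wA : w\in\{0,\pm1\}^n\bigr\}.
\end{equation}
For a finite exponential sum $f$, let $\|f\|^2:=\sum_\omega|\hat f(\omega)|^2$. This is the mean of $|f|^2$ over~$\RR^d$. If all frequencies are integer vectors, it is also the mean over $[0,1]^d$.

\begin{definition}
Let $K\subset\ZZ^d$ be finite.
\begin{enumerate}
\item If $K=-K$, then $r_\varepsilon(K)$ is the least $n$ such that for every real $h$ with spectrum in $K$, some circuit with at most $n$ encoding gates satisfies $\|h-f\|\le\varepsilon\|h\|$. The whole circuit, including the weights and the observable, may depend on~$h$.
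\item $\sigma(K)$ is the least $n$ for which there are $a_1,\dots,a_n\in\ZZ^d$ such that every $\omega\in K$ equals $\sum_{j\in J}a_j$ for some $J\subseteq[n]:=\{1,\dots,n\}$.
\end{enumerate}
\end{definition}

By analyticity, $r_0$ does not change if we ask for $f=h$ only on some open set.

\begin{proposition}\label{prop:chain}
For finite symmetric $K$ we have $r_\varepsilon(K)\le r_0(K)\le\sigma(K)$. Moreover,
\[
  r_0(T(d,k))\le\cop(d,k)\le\sigma(T(d,k)).
\]
\end{proposition}
\begin{proof}
Let $n=\sigma(K)$. Consider a diagonal gate $\ket z\mapsto e^{2\pi\mathrm i\,\omega(z)\cdot x}\ket z$ with all $\omega(z)\in K$. To implement it, compute into $n$ ancilla qubits the indicator of a set $J$ representing $\omega(z)$. Then apply a $Z$-rotation with relative phase $e^{2\pi\mathrm i\,a_j\cdot x}$ to the $j$th ancilla, for each~$j$, and uncompute. This is exact up to a global phase.

Applying such a gate to a uniform superposition prepares $\ket{\phi^x}^{\otimes k}$, where $\omega(z)\in T(d,k)$ counts the symbols $1,\dots,d$ in the string~$z$. In the same way we can prepare a multiple of $\sum_{\omega\in K\cup\{0\}}e^{2\pi\mathrm i\,\omega\cdot x}\ket\omega$.

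Up to a constant factor, each $e^{2\pi\mathrm i\,\omega\cdot x}$ with $\omega\in K$ is an entry of the density matrix of the latter state. So every real $h$ with spectrum in $K$ is the expectation of a Hermitian observable in it. The same holds for $\ket{\phi^x}^{\otimes k}$ and $T(d,k)$, because the positive and negative parts of $\omega\in T(d,k)$ are both of the form~$\omega(z)$.
\end{proof}

It thus suffices to bound $\sigma$ from above and $r_\varepsilon$ from below. We use freely that $\sigma(K+K')\le\sigma(K)+\sigma(K')$, and that $\sigma$ does not increase under taking subsets or applying integer linear maps. We write $|\cdot|$ for the Euclidean norm of a vector, $e_i$ for the unit vectors, and $\one_B$ for the indicator vector of~$B$.

\section{Sharing encoding gates}\label{sec:upper}

We first show that almost $\sqrt d$ is the radius of a Euclidean ball whose integer points are subset sums of $d+o(d)$ vectors. This can be viewed as an integer analogue of Kashin's theorem on widths~\cite{Kas}. We start with sparse vectors that have small entries. The proof uses peeling on a random sparse structure, in the spirit of expander codes~\cite{SS}.

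\begin{lemma}\label{lem:small}
Let $b\ge1$ be an integer and $p>0$. The set $K$ of vectors in $\{0,\dots,b\}^d$ with at most $pd$ nonzero entries satisfies $\sigma(K)\le d+O(b^{3/2}p^{1/4}d)$.
\end{lemma}
\begin{proof}
Put $m:=16b$ and $D:=\lfloor(22m)^{-1/2}p^{-1/4}\rfloor$. If $D<2$, the trivial bound $bd$ suffices. If $p<1/d$, then $K=\{0\}$. Otherwise $2\le D\le d$. Choose a multiple $d'\in[d,2d]$ of~$D$. We work in $\ZZ^{d'}$ and delete the additional coordinates at the end.

Take $m$ independent uniformly random partitions of $[d']$ into blocks of size~$D$. Let $B_l(i)$ be the block of the $l$th partition that contains~$i$. Given $S\subseteq[d']$, call a pair $(i,l)\in S\times[m]$ \emph{clean} if $B_l(i)\setminus\{i\}$ is disjoint from $B_{l'}(i')$ for every other pair $(i',l')\in S\times[m]$. We claim that, with positive probability, at least half of the pairs are clean for every $S$ with $1\le|S|\le pd$.

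Fix $S$ of size $q$ and go through its pairs in order. Reveal the other members of $B_l(i)$ one at a time, skipping the pair if this block is already known. Call a draw a \emph{repeat} if the drawn element $j$ lies in $S$ or has been drawn before. Charge a repeat to the current pair $(i,l)$ and to one more pair: to $(j,l)$ if $j\in S$, and otherwise to the pair that first drew~$j$. Every pair that is not clean receives a charge. So it suffices that there are fewer than $qm/4$ repeats.

There are at most $qmD$ draws. Given the past, each is a repeat with probability at most $qmD/(d'-qD)\le2qmD/d'$. Since $22mD^2\le p^{-1/2}\le(d'/q)^{1/2}$, the probability of at least $qm/4$ repeats is at most
\[
  \binom{qmD}{qm/4}\Bigl(\frac{2qmD}{d'}\Bigr)^{qm/4}
  \le\Bigl(\frac{22mD^2q}{d'}\Bigr)^{qm/4}
  \le\Bigl(\frac q{d'}\Bigr)^{2q}.
\]
There are at most $(ed'/q)^q$ sets of size $q$, and $\sum_{q\ge1}(ep)^q<1$ because $D\ge2$. This proves the claim.

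Fix such partitions. As generators take the vectors $-e_j$ and the indicators of all $md'/D$ blocks. Let $v\in K$ have support~$S$. Some $i\in S$ has at least $m/2\ge v_i$ clean pairs. Choose $v_i$ of the corresponding blocks, remove $i$ from~$S$, and repeat with the smaller set.

A block chosen for $i$ contains no other element of the current set, so it is never chosen again. By cleanness, the chosen punctured blocks $B_l(i)\setminus\{i\}$ are pairwise disjoint. If $J$ is their union, the indicators of the chosen blocks add up to $v+\one_J$. Adding $-e_j$ for $j\in J$ gives~$v$. After deleting the additional coordinates, at most $d+md'/D$ nonzero generators remain.
\end{proof}

Large entries are reduced to small ones with the incidence structure of lines over a finite field, familiar from superimposed codes~\cite{KS}.

\begin{theorem}\label{thm:ball}
For $b\ge1$ and $0<p\le1$, the set $K=\{v\in\ZZ^d:\|v\|_\infty\le b,\ |v|^2\le pd\}$ satisfies
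\[
  \sigma(K)\le d+O\bigl(p^{1/8}\log^4(2b/p)\,d\bigr),
\]
with an absolute constant. In particular, for fixed $\gamma>0$, the integer vectors with $|v|^2\le d^{1-\gamma}$ are subset sums of $d+o(d)$ vectors.
\end{theorem}
\begin{proof}
Put $\lambda:=\log(2b/p)$. Binary expansion gives $\sigma(K)=O(\lambda d)$, so we may assume $p\le2^{-14}$. Expanding the absolute values of the entries in binary, write
\[
  v=\sum_u u\,v^{(u)},\qquad v^{(u)}\in\{0,\pm1\}^d .
\]
Here $u$ runs through the $O(\lambda)$ powers of two with $u\le b$ and $u^2\le pd$, and $v^{(u)}$ has at most $pd/u^2$ nonzero entries.

Fix $u$. Choose a prime $P\in[up^{-1/4},2up^{-1/4}]$ and put $D:=P^2\le d$. As before, pad to a multiple $d'\le2d$ of~$D$.

\emph{Giving each entry its own block.} We claim that there are $m=O(\lambda)$ partitions of $[d']$ into blocks of size $D$ such that the elements of any set of size at most $pd/u^2$ can be assigned distinct blocks containing them. Blocks of different partitions count as distinct.

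Take the partitions at random. Let $S$ have size $q\le pd/u^2$, and put $y:=qD/d'\le4\sqrt p\le1/32$. Place the elements of $S$ into one partition one after another. Each falls into an occupied block with conditional probability at most~$2y$. So $S$ meets at most $q/2$ blocks of this partition with probability at most $2^q(2y)^{q/2}=(8y)^{q/2}$.

If $S$ meets fewer than $q$ blocks altogether, this event occurs for at least $m-1$ of the partitions. There are at most $(eD/y)^q$ sets of size~$q$. Thus Hall's condition fails with probability at most
\[
  \sum_{q}m\,(eD/y)^q(8y)^{q(m-1)/2}\le m\sum_{q\ge1}\bigl(8eD\,2^{3-m}\bigr)^q .
\]
This is less than $1$ for some $m=O(\log D)=O(\lambda)$, which proves the claim.

\emph{Producing one entry inside a block.} Identify each block $B$ with the $P^2$ non-vertical lines in $\FF_P^2$. For each of the $uP$ points $z\in\{0,\dots,u-1\}\times\FF_P$, let $\chi_z$ be the indicator of the lines through~$z$. Take as generators the vectors $\pm\chi_z$ and $\one_B$.

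A line $i$ contains $u$ of these points, and any other line contains at most one of those $u$ points. Hence $\sum_{z\in i}\chi_z=ue_i+\one_J$ for some $J\subseteq B$, and
\[
  ue_i=\Bigl(\sum_{z\in i}\chi_z\Bigr)-\one_J,\qquad
  -ue_i=\Bigl(\one_B-\sum_{z\in i}\chi_z\Bigr)-\one_{B\setminus J}.
\]
In both cases we have a subset sum of the generators of $B$, minus a $0/1$ vector supported on~$B$.

\emph{Collecting the remainders.} Apply these identities to every nonzero entry of every $v^{(u)}$, each in its own block. For one $u$ there are $m(d'/D)(2uP+1)=O(\lambda p^{1/4}d)$ generators, so there are $O(\lambda^2p^{1/4}d)$ in total. We obtain $v$ as a subset sum of these, minus a nonnegative vector~$v'$.

Each coordinate lies in $O(\lambda^2)$ blocks, so the entries of $v'$ are $O(\lambda^2)$. The support of $v'$ has size at most $\sum_u(pd/u^2)D=O(\lambda\sqrt p\,d)$. By Lemma~\ref{lem:small}, all such vectors $-v'$ are subset sums of $d+O(\lambda^{13/4}p^{1/8}d)$ further generators.
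\end{proof}

Longer vectors will be split into digits, each of which costs one generator per input by Theorem~\ref{thm:ball}. This gives the integer values of~$\rho$. For the values in between, a group of inputs has to share a fraction of a digit.

\begin{lemma}\label{lem:fraction}
Let $0<l<m$ be integers and $\alpha:=l/m$. There is a constant $C=C(m)$ such that for every $b\ge1$ there is a linear map $Y\colon\ZZ^{m+l}\to\ZZ^m$ under which every $\omega\in\ZZ^m$ has a preimage $z$ with
\[
  |z|\le C\min\bigl\{\,b^{1-\alpha}|\omega|,\ \ b+b^{-\alpha}|\omega|\,\bigr\}.
\]
\end{lemma}
\begin{proof}
Identify $\ZZ^m$ with the ring of integers of a fixed totally real number field of degree~$m$. Multiplication by a unit is a matrix in $GL_m(\ZZ)$, and all these matrices are diagonal in one basis $f_1,\dots,f_m$ of~$\RR^m$. By Dirichlet's unit theorem, the vectors of logarithms of their absolute eigenvalues form a full lattice in the hyperplane of coordinate sum zero.

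Since $l(1-\alpha)-(m-l)\alpha=0$, there is thus a $V\in GL_m(\ZZ)$ whose eigenvalues are $O(b^{1-\alpha})$ on $f_1,\dots,f_l$ and $O(b^{-\alpha})$ on the other~$f_j$. For $j\le l$ let $v_j\in\ZZ^m$ be a point nearest to $bf_j$. Define
\[
  Y(z',z''):=V^{-1}\Bigl(z'+\sum_{j\le l}z''_jv_j\Bigr),\qquad z'\in\ZZ^m,\ z''\in\ZZ^l .
\]

The preimage $(V\omega,0)$ satisfies the first bound. For the second, write $V\omega=\sum_j\xi_jf_j$. For $j\le l$, let $z''_j$ be an integer nearest to $\xi_j/b$, so that $|z''_j|\le2|\xi_j|/b=O(b^{-\alpha}|\omega|)$. Then
\[
  z':=V\omega-\sum_{j\le l}z''_jv_j
  =\sum_{j\le l}(\xi_j-bz''_j)f_j+\sum_{j\le l}z''_j(bf_j-v_j)+\sum_{j>l}\xi_jf_j
\]
has length $O(b+b^{-\alpha}|\omega|)$.
\end{proof}

\begin{corollary}\label{cor:upper}
The upper bounds in Theorems~\ref{thm:main}, \ref{thm:loglog} and~\ref{thm:sparse} hold for $\sigma$, and hence for $r_\varepsilon$ and $\cop$.
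\end{corollary}

\summary{If the angles may be linear combinations of the $d$ inputs, then $\sqrt d$ exact copies of the state $\ket{\phi^x}$ can be prepared with $d+o(d)$ encoding gates.}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
We use two operations.

A \emph{digit step} with integer base $b$ writes $\omega=v+b\omega'$, where $\omega'$ is $\omega/b$ rounded towards zero. The supports of $v$ and $\omega'$ lie in that of~$\omega$, and
\begin{equation}\label{eq:digit}
  \|v\|_\infty<b,\qquad |v|^2\le b\,\|\omega\|_1,\qquad |\omega'_i|\le|\omega_i|/b .
\end{equation}

A \emph{fractional step} with a fixed rational $\alpha=l/m\in(0,1)$ splits the coordinates into groups of size~$m$, padding the last one, and applies Lemma~\ref{lem:fraction} to each group. It writes $\omega$ as the image, under a fixed integer linear map, of a vector $z$ with $(1+\alpha)d+O(1)$ coordinates.

\emph{Theorem~\ref{thm:main}.} Let $\bar\rho(\kappa):=\limsup_d\sigma(T(d,d^\kappa))/d$. Suppose first that $\kappa<3/4$. Take a rational $\alpha\in(0,1)$ with $\alpha>4\kappa-2$, and make a fractional step with $b:=d^{\kappa/(2+\alpha)}$.

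The part $\omega_G$ of $\omega$ in a group $G$ has $|\omega_G|\le b^{2+\alpha}$. Use the first bound of Lemma~\ref{lem:fraction} if $|\omega_G|\le b^\alpha$, and the second one otherwise. Either way, $|z_G|^2=O(b^{2-\alpha}|\omega_G|)$. Summing over the groups gives
\[
  |z|^2=O(b^{2-\alpha}\|\omega\|_1)=O(b^4)=O\bigl(d^{4\kappa/(2+\alpha)}\bigr).
\]
The last exponent is less than~$1$, so Theorem~\ref{thm:ball} gives $\bar\rho(\kappa)\le1+\alpha$. Hence $\bar\rho(\kappa)\le\max\{1,4\kappa-1\}=\rho(\kappa)$.

For $\kappa\ge3/4$ and small $\gamma>0$, make a digit step with $b=\lceil d^{1-\kappa-\gamma}\rceil$. By~\eqref{eq:digit} and Theorem~\ref{thm:ball},
\[
  \bar\rho(\kappa)\le1+\bar\rho(2\kappa-1+\gamma).
\]
The function $\rho$ is continuous and satisfies $\rho(\kappa)=1+\rho(2\kappa-1)$ in this range. Induction on $j\ge2$ now gives $\bar\rho\le\rho$ on $(0,1-2^{-j})$.

\emph{Theorem~\ref{thm:loglog}.} Let $y_0$ be a large integer constant. A digit step with base $y_0$ costs $O(d)$ generators and reduces $T(d,d)$ to $T(d,d/y_0)$.

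Given $T(d,d/y_j)$, make a digit step with $b_j:=\lfloor y_j/\log^{40}y_j\rfloor$, and put $y_{j+1}:=b_jy_j$. Theorem~\ref{thm:ball} with $p=\log^{-40}y_j$ shows that this step costs $d+O(d/\log y_j)$ generators. We have $\log y_{j+1}\ge2\log y_j-O(\log\log y_j)$, so $\log y_j\ge2^j$ for all $j$ if $y_0$ is large enough. The excess costs therefore add up to $O(d)$. After at most $\log\log d+1$ steps we have $y_j>d$, and only the zero vector remains.

\emph{Theorem~\ref{thm:sparse}.} Choose an integer $j\ge0$ and a rational $\alpha\in(0,1)$ with $j+1+\alpha>2\kappa/(1-\beta)$. Put $b:=\lceil d^{\kappa/(j+1+\alpha)}\rceil$, so that $d^\beta b^2\le d^{1-\gamma}$ for some $\gamma>0$ and all large~$d$.

Make $j$ digit steps with base $b$. Each digit vector has $|v|^2\le d^\beta b^2$, and the entries that remain are at most $b^{1+\alpha}$ in absolute value. A fractional step then gives $|z|^2=O(d^\beta b^2)$, since at most $d^\beta$ groups are nonzero. By Theorem~\ref{thm:ball} the total cost is $(j+1+\alpha+o(1))d$. Finally, $j+1+\alpha$ can be taken arbitrarily close to $\max\{1,2\kappa/(1-\beta)\}$.
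\end{proof}

\begin{remark}
The copies in Proposition~\ref{prop:chain} are exact and are obtained without postselection. A model based on tensorial encoding therefore keeps its observable, and needs no additional measurement shots. All encoding gates act in a single layer.
\end{remark}

\section{Lower bounds from lattices}\label{sec:lower}

Fix a real $n\times d$ matrix $A$, with $d\ge4$. We study the lattices
\[
  L:=\{w\in\ZZ^n:wA\in\ZZ^d\},\qquad \Lambda:=\{w\in\ZZ^n:wA=0\}
\]
under the family of Euclidean norms
\[
  \|w\|_{t,s}^2:=d^{-2t}|w|^2+d^{-2s}|wA|^2 .
\]
We shall follow the sublattice of smallest determinant as $t$ and $s$ grow, and show that its rank has to keep increasing. Deforming the norm in this way is the method of the parametric geometry of numbers~\cite{SchS}. Sublattices of smallest determinant are studied in~\cite{Gra}.

A sublattice may have any rank. Its determinant is its covolume in its own span, and $\det\{0\}=1$. For a lattice $M$ in a Euclidean space put
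\[
  \Theta(M):=\sum_{w\in M}e^{-\pi\|w\|^2},\qquad \Delta(M):=\min_{M'\subseteq M}\det M' .
\]
The following estimate is a consequence of the reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{RS}. Appendix~\ref{apx} has the derivation.

\begin{lemma}\label{lem:theta}
If $M$ has rank at most $n$, where $n\ge1$, then $1\le\Theta(M)\Delta(M)\le\frac94\,(10\log n+20)^n$.
\end{lemma}

\begin{definition}
For a sublattice $M\subseteq L$, with determinants taken in $\|\cdot\|_{t,s}$, put
\[
  R_M:=\frac{\rank M}d,\qquad \ell_M(t,s):=-\frac1d\log_d\det M,\qquad
  \Psi(t,s):=\max_{M\subseteq L}\ell_M(t,s).
\]
For $M\subseteq\Lambda$ the value $\ell_M(t,s)$ does not depend on $s$, and we put $g(t):=\max_{M\subseteq\Lambda}\ell_M(t,s)\ge0$.
\end{definition}

\begin{lemma}\label{lem:rules}
Let $M\subseteq L$ be a sublattice.
\begin{enumerate}
\item[(a)] $\ell_M(t+u,s+u)=\ell_M(t,s)+uR_M$.
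\item[(b)] If $M\subseteq M'\subseteq L$, then $\ell_{M'}-\ell_M$ is nondecreasing in $t$ and in~$s$.
\item[(c)] $\ell_M(t,s)\le tR_M$.
\item[(d)] If $s\ge0$, then $\ell_M(t,s)\le\ell_{M\cap\Lambda}(t,s)+s\le g(t)+s$.
\item[(e)] If $M$ attains $\Psi(t,s)$, and $t'\ge t$, $s'\ge s$, then some sublattice containing $M$ attains $\Psi(t',s')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is scaling. In (b), up to a constant index, $\det M'/\det M$ is the determinant of the image of $M'$ modulo the span of~$M$, in the quotient norm. That norm does not increase with $t$ or~$s$. Part (c) holds because $\|w\|_{t,s}\ge d^{-t}|w|$ and integer lattices have Euclidean determinant at least~$1$.

For (d), the map $w\mapsto wA$ identifies $M/(M\cap\Lambda)$ with a sublattice of $\ZZ^d$, and the quotient norm is at least $d^{-s}|wA|$. So the quotient has determinant at least $d^{-sd}$.

For (e), let $M'$ attain $\Psi(t',s')$. The standard inequality $\det(M+M')\det(M\cap M')\le\det M\det M'$ (see~\cite{Gra}) and part (b) give
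\[
  (\ell_{M+M'}-\ell_{M'})(t',s')\ge(\ell_M-\ell_{M\cap M'})(t',s')\ge(\ell_M-\ell_{M\cap M'})(t,s)\ge0 .
\]
Hence $M+M'$ also attains $\Psi(t',s')$.
\end{proof}

We next show that (d) is nearly an equality if $K_A$ contains enough sparse vectors. Let $\mathcal B$ be a partition of $[d]$, and let $s\ge0$. For $B\in\mathcal B$, let $Q_B$ be the set of integer vectors supported on $B$ with $\|\omega\|_\infty\le d^s$. Let $\mu_{\mathcal B,s}$ be the distribution that picks $B$ with probability $|B|/d$, and then a uniform element of~$Q_B$.

\begin{lemma}\label{lem:dense}
If $\mathcal B$ has at most $4d^{2t}$ blocks and $\mu_{\mathcal B,s}(\ZZ^d\setminus K_A)\le\gamma$, then
\[
  \Psi(t,s)\ge g(t)+(1-2\gamma)s-\eta_0,\qquad
  \eta_0:=C\,\frac{(n+d)\log\log(n+d)}{d\log d},
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
For each $\omega\in K_A$ choose $w(\omega)\in\{0,\pm1\}^n$ with $w(\omega)A=\omega$, in such a way that $w(-\omega)=-w(\omega)$. Draw independent uniform elements $\omega_B$ from the symmetric sets $Q_B\cap K_A$, and put $X:=\sum_Bw(\omega_B)\in L$.

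The summands have mean zero, so $\mathbb E|X|^2\le4d^{2t}n$. Also $|XA|^2\le d^{2s}d$. Therefore $\|X\|_{t,s}^2\le8n+d$ with probability at least~$1/2$.

The blocks for which $K_A$ contains less than half of $Q_B$ have total size at most $2\gamma d$, and $|Q_B|\ge d^{s|B|}$. So $XA$ is uniformly distributed on at least $2^{-d}d^{(1-2\gamma)sd}$ points. It follows that at least $2^{-d-1}d^{(1-2\gamma)sd}$ cosets of $\Lambda$ in $L$ contain a vector of squared norm at most $8n+d$.

Pairing each $v\in\Lambda$ with $-v$ shows that $\sum_{v\in\Lambda}e^{-\pi\|X+v\|^2}\ge e^{-\pi\|X\|^2}\Theta(\Lambda)$. Consequently
\[
  \Theta(L)\ge2^{-d-1}\,d^{(1-2\gamma)sd}\,e^{-\pi(8n+d)}\,\Theta(\Lambda).
\]
Now apply the upper bound of Lemma~\ref{lem:theta} to $L$ and the lower bound to~$\Lambda$, and take logarithms.
\end{proof}

The set $T(d,k)$ contains such cubes at every scale, with smaller blocks for larger entries. The next theorem uses these scales together.

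\begin{theorem}\label{thm:lower}
Let $d\ge4$, $2\le k\le d$ and $N\ge1$ be integers, and put $\kappa:=\log_dk$. There is a real trigonometric polynomial $h$ with spectrum in $T(d,k)$ and $\|h\|=1$ such that every circuit with $n$ encoding gates and $\|h-f\|\le\varepsilon$ satisfies
\[
  \frac nd\ \ge\ \Bigl(1-\frac{2N\eta}\kappa\Bigr)\,\rho\Bigl(\kappa-\frac1N\Bigr),
  \qquad\text{where }\eta:=2N\varepsilon^2+\eta_0 .
\]
\end{theorem}
\begin{proof}
Put $\delta:=\kappa/(2N)$ and $\theta:=1-\eta/\delta$. We may assume $\theta>0$. For $0\le i\le N$ let
\[
  t_i:=\frac{1-\kappa}2+i\delta,\qquad s_i:=2i\delta ,
\]
so that $t_N=1/2$ and $s_N=\kappa$.

\emph{The target.} For $1\le i\le N$ let $q_i:=\lfloor k/d^{s_i}\rfloor\ge1$. Let $\mathcal B_i$ partition $[d]$ into $\lceil d/q_i\rceil\le4d^{2t_i}$ blocks of size at most~$q_i$. The distribution $\mu:=\frac1N\sum_{i=1}^N\mu_{\mathcal B_i,s_i}$ is symmetric and supported on $T(d,k)$. Define
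\[
  h(x):=\sum_\omega\sqrt{\mu(\omega)}\,e^{2\pi\mathrm i\,\omega\cdot x}.
\]
If $\|h-f\|\le\varepsilon$, then $\mu(\ZZ^d\setminus K_A)\le\varepsilon^2$ by~\eqref{eq:fourier}. Write $\Psi_i:=\Psi(t_i,s_i)$. Lemma~\ref{lem:dense} with $\gamma=N\varepsilon^2$ gives
\begin{equation}\label{eq:dense}
  \Psi_i\ge g(t_i)+s_i-\eta\qquad(1\le i\le N).
\end{equation}

In what follows, (a)--(e) refer to Lemma~\ref{lem:rules}. By (e), there is a chain $M_0\subseteq\dots\subseteq M_N$ in which $M_i$ attains~$\Psi_i$. Write $R_i:=R_{M_i}$, and note that $R_N\le n/d$.

\emph{Earlier scales bound $\Psi_i$ from below.} The lattice $M_i\cap\Lambda$ has rank at least $(R_i-1)d$. By (a) and (d),
\[
  g(t_{i+1})\ge\ell_{M_i\cap\Lambda}(t_i,s_i)+\delta(R_i-1)\ge\Psi_i-s_i+\delta(R_i-1).
\]
With~\eqref{eq:dense} this gives $\Psi_{i+1}\ge\Psi_i+\delta(R_i+\theta)$. As $\Psi_0\ge0$, we obtain
\begin{equation}\label{eq:below}
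  \Psi_i\ge i\delta\theta+\delta\sum_{l=0}^{i-1}R_l .
\end{equation}

\emph{Later scales bound $\Psi_i$ from above.} For $1\le l\le N$ consider the increment
\[
  G_l(M):=\ell_M(t_l,s_l)-\ell_M(t_l,s_l-\delta)\ge0 .
\]
By~\eqref{eq:dense} and (d), we have $G_l(M_l)\ge\delta-\eta=\theta\delta$. By (a),
\[
  \delta R_M-G_l(M)=\ell_M(t_l+\delta,s_l)-\ell_M(t_l,s_l),
\]
and by (b) this quantity does not decrease when $M$ is enlarged. Hence
\begin{equation}\label{eq:inherit}
  G_l(M)\ge\delta\,(\theta+R_M-R_l)_+\qquad\text{for all }M\subseteq M_l,
\end{equation}
where $y_+:=\max\{y,0\}$. Taking $M=\{0\}$ shows that $R_l\ge\theta$ for $l\ge1$.

By (a) again, for $l>i$,
\[
  G_l(M_i)=\ell_{M_i}\bigl(t_i,s_i+(l-i)\delta\bigr)-\ell_{M_i}\bigl(t_i,s_i+(l-i-1)\delta\bigr).
\]
The sum over $l>i$ telescopes. So (c) and~\eqref{eq:inherit} give
\begin{equation}\label{eq:above}
  \Psi_i+\delta\sum_{l=i+1}^N(\theta+R_i-R_l)_+\le t_iR_i .
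\end{equation}

\emph{A doubling inequality.} For $y\ge0$ define
\[
  F(y):=t_0y+\delta\sum_{l=0}^{N-1}(y-R_l)_+,\qquad c:=\theta(t_0+\delta).
\]
The function $F$ is convex and nondecreasing. Its slope is at most $1/2$, and equals $1/2$ for $y>R_N$. We claim that
\begin{equation}\label{eq:double}
  F(y+\theta)\le2F(y)+c\qquad\text{for all }y\ge0 .
\end{equation}

For $y=0$ this follows from $R_l\ge\theta$ for $l\ge1$. Next let $y=R_i$. We have $F(R_i)=t_iR_i-\delta\sum_{l<i}R_l$, so~\eqref{eq:below} and~\eqref{eq:above} give
\[
  \delta\sum_{l=i+1}^N(\theta+R_i-R_l)_+\le F(R_i)-i\delta\theta .
\]
Therefore
\[
  F(R_i+\theta)-F(R_i)=t_i\theta+\delta\sum_{l=i}^{N-1}(\theta+R_i-R_l)_+
  \le t_i\theta+\delta\theta+F(R_i)-i\delta\theta=F(R_i)+c .
\]
Between consecutive points of $0,R_0,\dots,R_N$, the right side of~\eqref{eq:double} is affine and the left side is convex. Beyond $R_N$ the right side has the larger slope. This proves~\eqref{eq:double}.

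\emph{Conclusion.} Iterating~\eqref{eq:double} from $F(0)=0$ gives $F(j\theta)+c\le2^jc$ for every $j\ge1$. On the other hand, \eqref{eq:double} at $y=R_N$ says that $F(R_N)+c\ge\theta/2$. The slopes of $F$ give $F(y)\ge F(R_N)+(y-R_N)/2$ for all $y\ge0$. Together,
\[
  \frac\theta2+\frac{j\theta-R_N}2\le2^jc,
  \qquad\text{that is,}\qquad
  R_N\ge\theta\bigl(j+1-2^j(1-\kappa+2\delta)\bigr).
\]
Since also $R_N\ge\theta$ and $2\delta\le1/N$, we get $n/d\ge\theta\,\rho(\kappa-1/N)$.
\end{proof}

\begin{corollary}\label{cor:lower}
The lower bounds in Theorems~\ref{thm:main}, \ref{thm:loglog} and~\ref{thm:sparse} hold.
\end{corollary}

\summary{With affine angles, representing every trigonometric polynomial of total degree $d^{1-2^{-j}}$ takes asymptotically $j$ encoding gates per input, even if the weights are chosen anew for each target.}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
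By Proposition~\ref{prop:chain} it suffices to treat~$r_\varepsilon$.

\emph{Theorem~\ref{thm:main}.} We may assume $n=O(d)$. For fixed $N$ we then have $\eta\to0$, and Theorem~\ref{thm:lower} gives $\liminf n/d\ge\rho(\kappa-1/N)$. Let $N\to\infty$.

\emph{Theorem~\ref{thm:loglog}.} Put $\lambda:=\log\log d$. We may assume $n\le\lambda d$, so that $\eta_0=O(\lambda^2/\log d)$. Take $N:=\lfloor\lambda^{-4}\log d\rfloor$. Then $N\eta=O(\lambda^{-2})$, and
\[
  \rho(1-1/N)\ge\lfloor\log N\rfloor=\lambda-O(\log\lambda).
\]
Theorem~\ref{thm:lower} with $\kappa=1$ gives the claim.

\emph{Theorem~\ref{thm:sparse}.} We may again assume $n=O(d)$. Let $q=\lfloor d^\beta\rfloor$, and define $s,t$ by $d^s=\lfloor d^\kappa\rfloor$ and $d^{2t}=d/q$. Let $\mathcal B$ have $\lceil d/q\rceil$ blocks of size at most~$q$. Take the target whose Fourier coefficients are $\sqrt{\mu_{\mathcal B,s}(\omega)}$.

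Lemma~\ref{lem:dense} yields a sublattice $M$ with $\ell_M(t,s)\ge g(t)+s-o(1)$. By Lemma~\ref{lem:rules}(c),
\[
  R_M\ge s/t-o(1)=2\kappa/(1-\beta)-o(1).
\]
By parts (a), (b) and (d) of the same lemma,
\[
  \ell_M(t,s)=\ell_M(t-s,0)+sR_M\le\ell_M(t,0)+sR_M\le g(t)+sR_M .
\]
So $R_M\ge1-o(1)$ as well.
\end{proof}

Corollaries~\ref{cor:upper} and~\ref{cor:lower} together prove Theorems~\ref{thm:main}--\ref{thm:sparse}.

\section{Conclusions and outlook}\label{sec:outlook}

Input redundancy is not additive over the inputs. For total degree up to $\sqrt d$, a suitable fixed linear layer in front of the circuit brings it down to $1+o(1)$ gates per input. From there on, each further gate per input halves the gap between the exponent of the degree and~$1$. The weights in our constructions depend only on the spectrum. For the classes considered here, adapting them to the target does not improve the leading term of the worst-case cost.

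These results concern the number of encoding gates. The constructions need ancillas and fixed reversible arithmetic, and we make no claim about total circuit size or about savings for small~$d$.

Two extensions remain open. First, our lower bounds cover exact representation on any open set, mean-square approximation on~$\RR^d$, and, for integer weights, mean-square approximation on the unit cube. They do not cover approximation on a bounded domain with arbitrary real weights. Second, we have treated only affine angles. We do not know whether angles that are nonlinear functions of all the inputs can prepare $d$ exact copies of $\ket{\phi^x}$ with $O(d)$ encoding gates.

\begin{thebibliography}{99}
\bibitem{DSS} W.~D\"ur, P.~Sekatski, M.~Skotiniotis. Deterministic superreplication of one-parameter unitary transformations. \emph{Phys. Rev. Lett.} 114, 120503, 2015.
\bibitem{ER} P.~Erd\H os, A.~R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8, 1963.
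\bibitem{Gid} C.~Gidney. Halving the cost of quantum addition. \emph{Quantum} 2, 74, 2018.
\bibitem{GT} F.~J. Gil Vidal, D.~O. Theis. Input redundancy for parameterized quantum circuits. arXiv:1901.11434.
\bibitem{Gra} D.~R. Grayson. Reduction theory using semistability. \emph{Comment. Math. Helv.} 59, 1984.
\bibitem{Kas} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{KS} W.~H. Kautz, R.~C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10, 1964.
\bibitem{KSFM} M.~Kordzanganeh, P.~Sekatski, L.~Fedichkin, A.~Melnikov. An exponentially-growing family of universal quantum circuits. arXiv:2212.00736.
\bibitem{Kre} W.~Kretschmer. Quantum mass production theorems. \emph{Proc. TQC}, 2023.
\bibitem{LY} V.~F. Lev, R.~Yuster. On the size of dissociated bases. \emph{Electron. J. Combin.} 18, 2011.
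\bibitem{LP} A.~Y. Liu, L.~Pira. The cost of removing tunability in quantum data re-uploading. arXiv:2606.25598.
\bibitem{Mou} D.~P. Moulton. Representing powers of numbers as subset sums of small sets. \emph{J. Number Theory} 89, 2001.
\bibitem{PJJ} F.~Paul, B.~Jeevanesan, P.~Jung. Asymptotics for frequency redundancies in quantum machine learning models. arXiv:2609.21916.
\bibitem{PS} A.~P\'erez-Salinas, D.~L\'opez-N\'u\~nez, A.~Garc\'ia-S\'aez, P.~Forn-D\'iaz, J.~I. Latorre. One qubit as a universal approximant. \emph{Phys. Rev. A} 104, 012405, 2021.
\bibitem{RS} O.~Regev, N.~Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Ann. of Math.} 199, 2024.
\bibitem{SchS} W.~M. Schmidt, L.~Summerer. Parametric geometry of numbers and applications. \emph{Acta Arith.} 140, 2009.
\bibitem{SBSW} M.~Schuld, A.~Bocharov, K.~Svore, N.~Wiebe. Circuit-centric quantum classifiers. \emph{Phys. Rev. A} 101, 032308, 2020.
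\bibitem{SSM} M.~Schuld, R.~Sweke, J.~J. Meyer. The effect of data encoding on the expressive power of variational quantum machine learning models. arXiv:2008.08605.
\bibitem{STJ} S.~Shin, Y.~S. Teo, H.~Jeong. Exponential data encoding for quantum supervised learning. arXiv:2206.12105.
\bibitem{SS} M.~Sipser, D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{Yu} Z.~Yu, Q.~Chen, Y.~Jiao, Y.~Li, X.~Lu, X.~Wang, J.~Z. Yang. Non-asymptotic approximation error bounds of parameterized quantum circuits. arXiv:2310.07528.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:theta}}\label{apx}

Put $\tau:=10(\log n+2)$. The reverse Minkowski theorem~\cite{RS} states that if a lattice $E$ has rank at most $n$ and all its sublattices have determinant at least~$1$, then $\Theta(\tau E)\le3/2$.

Poisson summation gives $\Theta(E)=\Theta(E^*)/\det E$ for every lattice $E$ with dual~$E^*$. It also shows that no translate of $E$ has a larger Gaussian sum than $E$ itself, and that $\Theta(E)\le\tau^{\rank E}\,\Theta(\tau E)$. Under the hypothesis of the reverse Minkowski theorem we therefore have
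\begin{equation}\label{eq:rm}
  \Theta(E)\le\tfrac32\,\tau^{\rank E}.
\end{equation}

Let $M_0\subseteq M$ attain $\Delta(M)$. Then $\Theta(M)\ge\Theta(M_0)\ge1/\det M_0$, which is the lower bound.

For the upper bound, note that $M_0$ is primitive in $M$ by minimality. Let $M/M_0$ be the projection of $M$ orthogonally to the span of~$M_0$. A sublattice of $M/M_0$ has determinant $\det M'/\det M_0\ge1$ for some $M'$ with $M_0\subseteq M'\subseteq M$. A primitive sublattice of $M_0^*$ is dual to a quotient $M_0/M'$, so its determinant is also of the form $\det M'/\det M_0\ge1$. Thus~\eqref{eq:rm} applies to both $M/M_0$ and~$M_0^*$. Summing over the cosets of $M_0$ gives
\[
  \Theta(M)\le\Theta(M_0)\,\Theta(M/M_0)=\frac{\Theta(M_0^*)\,\Theta(M/M_0)}{\det M_0}\le\frac{9\,\tau^n}{4\,\Delta(M)} ,
\]
as claimed. \qed

\end{document}
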